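\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\sW}{\underline{\mathcal{W}}}
\newcommand{\mW}{\overline{\mathcal{W}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathsf{u}}
\newcommand{\bv}{\mathsf{v}}
\newcommand{\bw}{\mathsf{w}}
\newcommand{\bx}{\mathsf{x}}
\newcommand{\bz}{\mathsf{z}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Equivalence and non-equivalence of metrics of Wasserstein type:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

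\begin{document}
\maketitle

\begin{abstract}
The sliced and max-sliced Wasserstein metrics $\sW_p$ and $\mW_p$ are widely used
substitutes for the Wasserstein metric $\Wc_p$ on $\R^d$. The main theorem of Bayraktar
and Guo \cite{BG} asserts that (i) the three metrics define the same topology,
(ii) $\mW_1$ is strongly equivalent to $\Wc_1$, and (iii) $\sW_1$ is not when $d\ge2$.
Assertion (ii) cannot be proved: it is false for every $d\ge2$, as Kitagawa and Takatsu
showed in \cite{KT}. We give a short, self-contained proof of the corrected theorem.
Two direct estimates give (i). One explicit pair of planar measures disproves (ii) and
proves (iii), for all $d\ge2$ and all $p\ge1$ at once.
\end{abstract}

\section{Introduction}

The Wasserstein metric $\Wc_p$ compares two probability measures on $\R^d$ through the
least cost of transporting one onto the other, see e.g.\ \cite{Villani}. It is cheap to
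evaluate on the line and expensive in high dimension. For this reason, applications in
imaging and machine learning often project the measures onto lines first. Averaging the
resulting distances over all directions gives the sliced metric $\sW_p$ of \cite{RPDB},
and keeping the largest gives the max-sliced metric $\mW_p$ of \cite{Deshpande}. One
would like to know how much of $\Wc_p$ these substitutes retain.

Bayraktar and Guo proved in \cite{BG} that they retain its topology. Using convergence
rates of empirical measures, they also showed that $\sW_1$ is not strongly equivalent to
$\Wc_1$ for $d\ge2$. The remaining part of their theorem claims that
\begin{equation}\label{eq:claim}
\Wc_1\le C_d\,\mW_1\qquad\text{for some constant } C_d .
\end{equation}
\emph{This claim is false for every $d\ge2$.} Kitagawa and Takatsu disproved it in
\cite{KT}, again by means of empirical measures.\footnote{We believe that a correction to
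\cite{BG} has also been published, but we have not been able to consult it. Statement
numbers in our citations of \cite{BG}, \cite{KT} and \cite{Hopper} refer to the arXiv
versions.} On a fixed ball one has H\"older comparisons instead, see e.g.\
\cite{Bonnotte}, \cite{BoG}. Their optimal exponents were identified by Carlier, Figalli,
M\'erigot and Wang \cite{CFMW} for $\sW_1$, by Niles-Weed and Shkrob \cite{NWS} for
$\mW_1$, and by Zighem \cite{Zighem} for all $p$. The examples in the last two papers
also disprove \eqref{eq:claim}. They use, respectively, randomly shifted moment-matching
perturbations along a packing of directions, and oscillating densities controlled by
Fourier decay. Another counterexample for the sliced metric is given in \cite{LM}.

This paper gives an elementary proof of the theorem of \cite{BG} in its corrected form.
The statement is known, and our contribution is the proof. The closest earlier work is
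that of Hopper \cite{Hopper}, who builds examples from mixtures of two-dimensional
spheres, using the fact that their projections are uniform on intervals. He also mentions
planar measures with this property. His examples disprove strong equivalence only for
$p>1$, and for $p=1$, which is the case in \eqref{eq:claim}, he relies on \cite{KT}.

We split the unit sphere into two spheres of radii $1-\eps$ and $1+\eps$, \emph{with
masses proportional to their radii}, and project everything onto a plane. With these
masses, the one-dimensional projections are exactly unchanged away from their endpoints,
so on each line it is enough to move a mass $\eps/2$ by at most $\eps$. In the plane, a
mass of order $\sqrt\eps$ has to move by at least $\eps/2$. This needs no duality, no
empirical measures and no distinction of cases in $p$ or $d$. It does not recover the
optimal H\"older exponents.

The paper is organized as follows. Section~\ref{sec:main} fixes the notation and states
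Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}. The Appendix, which
the proof does not use, locates the error in the argument for \eqref{eq:claim}.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries on the Wasserstein Metric}

Throughout, $1\le p<\infty$, and $X\sim\mu$ means that the random variable $X$ has law
$\mu$. We write $M_p(\mu):=\E[|X|^p]^{1/p}$ for $X\sim\mu$, and $\Pc_p(\R^d)$ for the set
of probability measures on $\R^d$ with $M_p(\mu)<\infty$. The Wasserstein metric on this
set is
\[
\Wc_p(\mu,\nu):=\inf\big\{\E[|X-Y|^p]^{1/p}:\ X\sim\mu,\ Y\sim\nu\big\}.
\]
A pair $(X,Y)$ as above is called a coupling of $\mu$ and $\nu$. Two metrics are
\emph{strongly equivalent} if each is bounded by a constant multiple of the other.

\subsection{Projected Wasserstein Metrics}

For $\bv$ in the unit sphere $\Sp^{d-1}$ and $X\sim\mu$, let $\mu_\bv$ be the law of
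$\bv\cdot X$. We denote by $d\bv$ the surface measure on $\Sp^{d-1}$ (the counting measure
if $d=1$) and by $A_d$ its total mass.

\begin{definition}
The sliced and max-sliced distances between $\mu,\nu\in\Pc_p(\R^d)$ are
\[
\sW_p(\mu,\nu):=\Big(\int_{\Sp^{d-1}}\Wc_p(\mu_\bv,\nu_\bv)^p\,d\bv\Big)^{1/p}
\qquad\text{and}\qquad
\mW_p(\mu,\nu):=\sup_{\bv\in\Sp^{d-1}}\Wc_p(\mu_\bv,\nu_\bv).
\]
\end{definition}

The integrand is continuous, because the coupling $(\bu\cdot X,\bv\cdot X)$ gives
$\Wc_p(\mu_\bu,\mu_\bv)\le|\bu-\bv|M_p(\mu)$. If $(X,Y)$ couples $\mu$ and $\nu$, then
$(\bv\cdot X,\bv\cdot Y)$ couples $\mu_\bv$ and $\nu_\bv$ at no greater cost. Hence
\begin{equation}\label{eq:easy}
A_d^{-1/p}\,\sW_p\le\mW_p\le\Wc_p .
\end{equation}

\subsection{Main Results}

Parts (i) and (iii) below contain the corresponding parts of Theorem~2.1 of \cite{BG}.
Part (ii) replaces the false one.

\begin{theorem}\label{thm:main}
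Let $1\le p<\infty$.

\noindent{\rm(i)} For every $d\ge1$ and all $\mu,\mu^1,\mu^2,\ldots\in\Pc_p(\R^d)$,
\[
\sW_p(\mu^n,\mu)\to0\quad\Longleftrightarrow\quad
\mW_p(\mu^n,\mu)\to0\quad\Longleftrightarrow\quad
\Wc_p(\mu^n,\mu)\to0 .
\]

\noindent{\rm(ii)} $\mW_p$ and $\Wc_p$ are strongly equivalent if and only if $d=1$.
More precisely, they coincide for $d=1$, while for $d\ge2$ and $0<\eps<1$ there are
probability measures $\mu,\nu$ supported in $\{\bx\in\R^d:|\bx|\le2\}$ such that
\begin{equation}\label{eq:gap}
\mW_p(\mu,\nu)^p\le\frac{\eps}{2}\,\eps^p
\qquad\text{and}\qquad
\Wc_p(\mu,\nu)^p\ge\frac{\sqrt\eps}{4}\Big(\frac\eps2\Big)^p .
\end{equation}

\noindent{\rm(iii)} If $d\ge2$, then $\sW_p$ is not strongly equivalent to $\Wc_p$ either.
\end{theorem}

\begin{remark}
Part (ii) also rules out the inequality $\Wc_2\le\sqrt d\,\mW_2$, which \cite{BG}
attributes to Paty and Cuturi. The equivalence proved in \cite{PC} concerns a different
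metric, the subspace robust distance, in which one coupling must serve all directions.
\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main} (i)}

We show that $\sW_p$ directly controls moments and integrals of test functions. Both
devices are known. The first comes from the formula for the sliced distance to a Dirac
mass, see Lemma~2.3 of \cite{KT}. The second is Fourier inversion in polar coordinates,
as in Chapter~5 of \cite{Bonnotte}. That $\sW_p$ controls weak convergence was shown in
\cite{NDSB}.

\begin{lemma}\label{lem:two}
Let $f\in C_c^\infty(\R^d)$. There are constants $K=K(d,p)$ and $K'=K'(d,p,f)$ such that,
for all $\mu,\nu\in\Pc_p(\R^d)$,
\[
|M_p(\mu)-M_p(\nu)|\le K\,\sW_p(\mu,\nu)
\qquad\text{and}\qquad
\Big|\int f\,d\mu-\int f\,d\nu\Big|\le K'\,\sW_p(\mu,\nu).
\]
\end{lemma}

\begin{proof}
By Fubini's theorem and rotation invariance, the function $\bv\mapsto M_p(\mu_\bv)$ has
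norm $\kappa M_p(\mu)$ in $L^p(d\bv)$, where $\kappa:=(\int|v_1|^p\,d\bv)^{1/p}>0$.
Minkowski's inequality, applied to any coupling, gives
$|M_p(\mu_\bv)-M_p(\nu_\bv)|\le\Wc_p(\mu_\bv,\nu_\bv)$. Taking norms in $L^p(d\bv)$ yields
the first estimate with $K=1/\kappa$.

Next, write $f(\bx)=\int e^{i\bz\cdot\bx}g(\bz)\,d\bz$ with $g$ a Schwartz function. For
$r>0$ the map $t\mapsto e^{irt}$ is $r$-Lipschitz, so
$|\int e^{ir\bv\cdot\bx}(\mu-\nu)(d\bx)|\le r\,\Wc_p(\mu_\bv,\nu_\bv)$. In the polar
coordinates $\bz=r\bv$ we obtain
\[
\Big|\int f\,d\mu-\int f\,d\nu\Big|
\le\int_{\Sp^{d-1}}\Big(\int_0^\infty r^d|g(r\bv)|\,dr\Big)\Wc_p(\mu_\bv,\nu_\bv)\,d\bv .
\]
The inner integral is bounded in $\bv$, and H\"older's inequality gives the second
estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm(i)}]
By \eqref{eq:easy}, we only have to deduce $\Wc_p(\mu^n,\mu)\to0$ from
$\sW_p(\mu^n,\mu)\to0$. Lemma~\ref{lem:two} gives $M_p(\mu^n)\to M_p(\mu)$ and
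$\int f\,d\mu^n\to\int f\,d\mu$ for all $f\in C_c^\infty(\R^d)$. Since $\mu^n$ and $\mu$
are probability measures, $\mu^n\to\mu$ weakly.

Weak convergence together with convergence of $p$-th moments is the usual criterion for
convergence in $\Wc_p$, see Theorem~6.9 of \cite{Villani}. For completeness, take
$X^n\sim\mu^n$ converging almost surely to $X\sim\mu$, by Skorokhod's representation
theorem. Fatou's lemma, applied to $2^p(|X^n|^p+|X|^p)-|X^n-X|^p\ge0$, then gives
$\E[|X^n-X|^p]\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (ii)}\label{ssec:example}

Let $S=(S_1,S_2,S_3)$ be uniform on $\Sp^2$ and let $U$ be uniform on $[-1,1]$. Our only
tool is the theorem of Archimedes:
\begin{equation}\label{eq:arch}
\bw\cdot S\ \text{ has the same law as }\ |\bw|\,U,\qquad\text{for every }\bw\in\R^3 .
\end{equation}
Indeed, by rotation and scaling one may take $\bw=(0,0,1)$, and in the parametrization
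$(\sqrt{1-t^2}\cos\theta,\sqrt{1-t^2}\sin\theta,t)$ the area element of $\Sp^2$ is
$dt\,d\theta$.

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm(ii)}]
For $d=1$ the two projections $x\mapsto\pm x$ are isometries, so $\mW_p=\Wc_p$. Let
$d\ge2$ and $0<\eps<1$. Take $R$ independent of $(S,U)$ with
\[
\Pb[R=1-\eps]=\frac{1-\eps}2\qquad\text{and}\qquad\Pb[R=1+\eps]=\frac{1+\eps}2 .
\]
Set $Z:=(S_1,S_2,0,\ldots,0)\in\R^d$. Let $\mu$ be the law of $Z$ and $\nu$ the law of
$RZ$. Note that $|Z|\le1$ and $|RZ|\le2$.

\medskip
\noindent\emph{Step 1: the projections are close.}
Fix $\bv\in\Sp^{d-1}$ and put $a:=(v_1^2+v_2^2)^{1/2}\le1$. By \eqref{eq:arch}, $\mu_\bv$
and $\nu_\bv$ are the laws of $aU$ and $aRU$. The densities of $U$ and $RU$ are,
respectively,
\[
\tfrac12\,\one_{\{|t|\le1\}}
\qquad\text{and}\qquad
\tfrac14\,\one_{\{|t|\le1-\eps\}}+\tfrac14\,\one_{\{|t|\le1+\eps\}} .
\]
The first becomes the second if half of the mass on $\{1-\eps<|t|\le1\}$ is shifted by
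$\eps$ away from the origin, onto $\{1<|t|\le1+\eps\}$. The shifted mass is $\eps/2$.
Scaling this coupling by $a$ gives $\Wc_p(\mu_\bv,\nu_\bv)^p\le(\eps/2)(a\eps)^p$, which
proves the first bound in \eqref{eq:gap}.

\medskip
\noindent\emph{Step 2: the measures are further apart.}
By \eqref{eq:arch}, $S_3$ is uniform on $[-1,1]$, so the event
$\{R=1+\eps,\ |S_3|\le\sqrt\eps/2\}$ has probability at least $\sqrt\eps/4$. Since
$|Z|\ge|Z|^2=1-S_3^2$, on this event
\[
|RZ|\ge(1+\eps)(1-\eps/4)\ge1+\eps/2 .
\]
Thus $\nu$ gives mass at least $\sqrt\eps/4$ to $\{|\bx|\ge1+\eps/2\}$, whereas $\mu$ is
carried by $\{|\bx|\le1\}$. Every coupling moves that mass by at least $\eps/2$, which
proves the second bound in \eqref{eq:gap}.

\medskip
If $\Wc_p\le C\,\mW_p$ held on $\Pc_p(\R^d)$, then \eqref{eq:gap} would give
$1\le2^{p+1}C^p\sqrt\eps$ for all $0<\eps<1$, which is impossible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (iii)}

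\begin{proof}[Proof of Theorem \ref{thm:main} {\rm(iii)}]
By \eqref{eq:easy}, a bound $\Wc_p\le C\,\sW_p$ would imply
$\Wc_p\le CA_d^{1/p}\,\mW_p$. For $d\ge2$ this contradicts (ii).
\end{proof}

\appendix
\section{Appendix}

We indicate where the argument for \eqref{eq:claim} in \cite{BG} fails. Let
$\mathcal C_m$ be the set of finite sums $\sum_k f_k(\bv_k\cdot\bx)$, where
$\bv_k\in\Sp^{d-1}$, $f_k(0)=0$, and the Lipschitz constants of the $f_k:\R\to\R$ add up
to at most $m$. Proposition~3.1\,(ii) of \cite{BG} asserts that every Lipschitz function
vanishing at the origin lies in the weak* closure of some $\mathcal C_m$. Its proof
applies the uniform boundedness principle to a convergent net, which need not be
pointwise bounded. It then treats a bound on the Lipschitz constant of a sum as a bound
on the sum of the Lipschitz constants.

The assertion itself is false. Take $d=2$, $f(\bx):=\max(|\bx|-1,0)$, and $\mu,\nu$ as in
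Section~\ref{ssec:example}. Steps 1 and 2 with $p=1$ give
\[
\int h\,d(\nu-\mu)\le\frac{m\eps^2}{2}\quad\text{for all }h\in\mathcal C_m,
\qquad\text{while}\qquad
\int f\,d(\nu-\mu)\ge\frac{\eps^{3/2}}8 .
\]
The measures $\mu$ and $\nu$ have compactly supported densities on $\R^2$, so integration
against $\nu-\mu$ is continuous for the weak* topology used in \cite{BG}. The first
inequality therefore extends to the closure of $\mathcal C_m$. Taking $\eps$ small shows
that $f$ lies outside this closure, whatever the value of $m$.

\begin{thebibliography}{99}

\bibitem{BG}
E.~Bayraktar and G.~Guo.
Strong equivalence between metrics of Wasserstein type.
\emph{Electron. Commun. Probab.} 26 (2021), no.~13, 1--13. arXiv:1912.08247.

\bibitem{BoG}
S.~G. Bobkov and F.~G\"otze.
Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance.
arXiv:2412.10276.

\bibitem{Bonnotte}
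N.~Bonnotte.
\emph{Unidimensional and evolution methods for optimal transportation}.
PhD thesis, Universit\'e Paris-Sud, 2013.

\bibitem{CFMW}
G.~Carlier, A.~Figalli, Q.~M\'erigot and Y.~Wang.
Sharp comparisons between sliced and standard $1$-Wasserstein distances.
arXiv:2510.16465.

\bibitem{Deshpande}
I.~Deshpande, Y.-T. Hu, R.~Sun, A.~Pyrros, N.~Siddiqui, S.~Koyejo, Z.~Zhao, D.~Forsyth
and A.~Schwing.
Max-sliced Wasserstein distance and its use for GANs.
In \emph{IEEE/CVF Conference on Computer Vision and Pattern Recognition}, 2019.

\bibitem{Hopper}
J.~S. Hopper.
Sliced Wasserstein geodesics and equivalence of metrics.
arXiv:2407.07219, version of November 2026.

\bibitem{KT}
J.~Kitagawa and A.~Takatsu.
Sliced optimal transport: is it a suitable replacement?
arXiv:2311.15874.

\bibitem{LM}
C.~Letrouit and Q.~M\'erigot.
Embedding large subsets of Wasserstein spaces into Banach spaces.
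arXiv:2610.12029.

\bibitem{NDSB}
K.~Nadjahi, A.~Durmus, U.~\c{S}im\c{s}ekli and R.~Badeau.
Asymptotic guarantees for learning generative models with the sliced-Wasserstein distance.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{NWS}
J.~Niles-Weed and J.~Shkrob.
Nearly sharp comparison results for sliced and max-sliced Wasserstein distances.
arXiv:2608.13374.

\bibitem{PC}
F.-P. Paty and M.~Cuturi.
Subspace robust Wasserstein distances.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem{RPDB}
J.~Rabin, G.~Peyr\'e, J.~Delon and M.~Bernot.
Wasserstein barycenter and its application to texture mixing.
In \emph{Scale Space and Variational Methods in Computer Vision}, 435--446.
Springer, 2012.

\bibitem{Villani}
C.~Villani.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Zighem}
A.~Zighem.
Sharp comparisons of Wasserstein distances with their sliced variants.
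arXiv:2612.02888.

\end{thebibliography}

\end{document}
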